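# Three Phases of Signal Detection from Unlabeled Binary Quantized Samples with Random Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fundamental limits of amplitude estimation and detection are determined when $K$ signal samples are observed by $N$ binary quantizers and arrive in unknown time order. The signal samples and the thresholds are two independent, bounded, i.i.d. sequences known to the receiver. The noise and the thresholds have regular densities, and $K,N\to\infty$ at arbitrary relative rates. First, the Fisher information is found with its exact constant. Unless both the amplitude and the signal mean vanish, the resulting Cramér–Rao bound is attained asymptotically in randomized polynomial time.

The excluded case is the null hypothesis for a zero-mean signal, and its behavior is anomalous. For $N\ll K^2$ the information there is an explicit multiple of $\zeta(3/2)N^{3/2}$ and does not depend on $K$. For threshold densities with finite Fisher information, the limiting operating characteristic of the optimal detector is derived in every regime. The smallest detectable amplitude has order $(KN)^{-1/4}$ for $N\ll\sqrt K$, order $N^{-3/4}$ for $\sqrt K\ll N\ll K^2$, and order $(KN)^{-1/2}$ for $N\gg K^2$.

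## I. Introduction

Spoofing and network delays can deprive sensor data of their time stamps. Wang *et al.* [1] modeled this with a known signal of unknown amplitude, observed through binary quantizers whose outputs are permuted in time. They studied joint maximum likelihood estimation of the amplitude and the permutation, and the associated generalized likelihood ratio test (GLRT). Their benchmark is the labeled problem. They attribute the approach to that benchmark to recovery of the permutation, for which their approximations call for $K^4\log K$ quantizers or more when the signal shape is random. This leaves open what the best procedure can achieve with fewer quantizers.

Several related problems are better understood. Error exponents for unlabeled detection with a fixed alphabet and fixed hypotheses are found in [2], [3]. The loss of Fisher information under random permutation is examined in [4]. The distance between a permuted sample and its i.i.d. approximation is bounded in [5], [6]. In Gaussian models, exact and almost exact recovery of the permutation occur at signal-to-noise ratios of about $K^4$ and $K^2$ [7], [8]. At the second scale, the posterior of a one-dimensional matching has a Poisson local limit [9].

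The closest idea comes from the broken sample problem [10], [11]: fluctuations of the unlabeled empirical distribution remain correlated with those of the design. In [11] this gives thresholds for detection and consistent estimation in shuffled regression. In [12] it gives rates for learning a smooth displacement from unlabeled snapshots. The factor $1-e^{-\omega^2}$ in Section III has counterparts in both papers. To our knowledge, these works do not give the exact information or the optimal operating characteristic when the noise shrinks and the number of confusable samples grows.

This paper treats the random design of the sinusoidal experiments in [1] and makes three contributions.

1. The unlabeled Fisher information is found for all relative growth rates of $K$ and $N$ (Theorem 1).
2. An asymptotically efficient estimator is constructed when the amplitude or the signal mean is nonzero (Theorem 2).
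3. For zero-mean signals and threshold densities with finite Fisher information, the optimal detection probability is found in all regimes (Theorem 3). Throughout $\sqrt N\ll K\ll N^2$, lengthening the signal brings no first-order gain. Uniform thresholds are covered when $K=o(N^{5/4})$.

The main difficulty is the converse. For a zero-mean signal and $N\ll K^2$, only a vanishing fraction of the labeled information survives at zero amplitude, so approximations with error $o(KN)$ say nothing. We use instead an inequality for symmetric functions that determines the contribution of each single sample.

The model is given in Section II and background material in Section III. Sections IV and V treat estimation and detection, and Section VI concludes.

*Notation:* $\varphi$ and $\Phi$ are the standard Gaussian density and distribution function, $\varphi_2$ is the $\mathcal N(0,2)$ density, and $\mathcal B(N,p)$ is the binomial law. The symbol $\mathbb E$ averages over design and data, whereas $\mathrm E$, $\mathrm{Var}$ and $\mathrm{Cov}$ are conditional on the design. A subscript on these symbols gives the amplitude or the law. Convergence in law *given the design* means that the conditional law converges weakly in probability. Positive constants $c,C$ do not depend on $K$ or $N$.

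## II. Problem Setup

At time $i\le K$, quantizer $j\le N$ compares $h_i\theta+w_{ij}$ with a threshold $\tau_i$, where $|\theta|\le\Delta$. The noises are i.i.d. with distribution function $F_w(\cdot/\sigma_w)$. Each bit crosses a binary channel with flipping probabilities $q_0,q_1$. The numbers of ones in the $K$ rows are therefore independent, with
$$X_i\sim\mathcal B(N,G(y_i)),\qquad y_i=h_i\theta-\tau_i,\qquad G(y)=q_0+(1-q_0-q_1)F_w(y/\sigma_w).$$

The fusion center knows the design $(h_i,\tau_i)_{i\le K}$ and receives the rows in unknown order. Since it can shuffle them itself, worst-case performance over permutations equals performance under a uniform permutation. The multiset $\mathcal Y=\{X_1,\dots,X_K\}$ is then sufficient. Given the design, let $S_\theta$ be its score, $J(\theta)$ its Fisher information, and $\Lambda(\theta',\theta)$ its likelihood ratio.

The following two assumptions hold throughout.

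**A1.** $q_0+q_1<1$, and the noise density is positive and continuously differentiable.

**A2.** The $h_i$ are bounded and i.i.d. with variance $s^2>0$. The $\tau_i$ are i.i.d. and independent of the $h_i$. The density $\rho$ of $-\tau_i$ has bounded variation, vanishes outside a compact interval $\mathcal I$, and is positive and continuous in the interior of $\mathcal I$.

The next assumption is used only where stated.

**A3.** $\sqrt\rho$ is absolutely continuous on $\mathbb R$ with square integrable derivative.

The randomly sampled sinusoid with uniform thresholds and Gaussian noise in [1] satisfies A1 and A2. A raised-cosine threshold density also satisfies A3.

All limits are taken along an arbitrary sequence with $K\to\infty$ and $N\to\infty$. Put
$$\lambda=K/\sqrt N .$$
By passing to subsequences, we may assume in proofs that $\lambda$ converges in $[0,\infty]$. We fix a compact interval $\mathcal K$ whose interior contains all possible $y_i$.

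## III. Preliminaries

### A. Labeled data

Define
$$\gamma(y)=\frac{G'(y)}{\sqrt{G(y)(1-G(y))}},\qquad a(y)=2\sqrt N\arcsin\sqrt{G(y)},$$
so that $a'=\sqrt N\gamma$. For $a=a(y)$ and $p=G(y)$, let $P_a=\mathcal B(N,p)$ and
$$\ell_a(x)=\partial_a\log P_a(x)=\frac{x-Np}{\sqrt{Np(1-p)}},\qquad Z(x)=2\sqrt N\arcsin\sqrt{x/N}.$$
We call $a_i=a(y_i)$ the *position* of row $i$. We abbreviate $P_i=P_{a_i}$, $\ell_i=\ell_{a_i}(X_i)$, $Z_i=Z(X_i)$ and $\gamma_i=\gamma(y_i)$. The labeled score is $\sqrt N\sum_ih_i\gamma_i\ell_i$, and the labeled information is $I(\theta)=N\sum_ih_i^2\gamma_i^2$.

The following standard facts hold uniformly for $y\in\mathcal K$ and bounded $b$.

**B1.** Under $P_a$, the score $\ell_a$ has mean $0$ and variance $1$, and $P_a(|\ell_a|\ge R)\le2e^{-cR^2}$. Also $|Z-a|\le C|\ell_a|$.

**B2.** $\log(P_{a+b}/P_a)=b'\ell_a-b''$, with $b'=b+O(b^2/\sqrt N)$ and $b''=O(b^2)$. Hence, in each fixed $L^r(P_a)$ with $r<\infty$,
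$$P_{a+b}/P_a-1=O(|b|),\qquad P_{a+b}/P_a-1-b\ell_a=O(b^2).$$

**B3.** Under $P_{a+b}$, the variables $\ell_a$ and $Z-a$ differ by $o_P(1)$ and converge in law to $\mathcal N(b,1)$. The histogram density of the lattice variable $\ell_a$ converges locally uniformly to $\varphi(\cdot-b)$.

**B4.** For a continuous $v$ on $\mathcal K$, choose $U\in C^1[0,1]$ with $U'(G)\sqrt{G(1-G)}=v$, and put $V_v(x)=\sqrt N\,U(x/N)$. Then $V_v-P_aV_v-v(y)\ell_a\to0$ in $L^4(P_a)$.

These follow from Hoeffding's inequality, Taylor's formula and the de Moivre–Laplace theorem.

### B. The unlabeled score

For an index set $A\ni i$, let $\mathcal Y_A$ be the multiset $\{X_j:j\in A\}$, and define
$$\xi_i^A=\mathrm E[\ell_i\mid\mathcal Y_A],\qquad M_i^A=\mathrm E(\xi_i^A)^2\le1 .$$
The superscript is dropped when $A$ contains all indexes. If $A\subset A'$, independence gives $\xi_i^{A'}=\mathrm E[\xi_i^A\mid\mathcal Y_{A'}]$. Therefore
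$$M_i^A-M_i^{A'}=\mathrm E(\xi_i^A-\xi_i^{A'})^2\ge0. \tag{1}$$
The score of a statistic is the conditional expectation of the full score, so
$$S_\theta=\sqrt N\sum_ih_i\gamma_i\xi_i .$$

The density of $y_i$ is $\rho_\theta(y)=\mathbb E\rho(y-h\theta)$. Let $m_\theta(y)$ and $s_\theta^2(y)$ be the mean and variance of $h_i$ given $y_i=y$. Given all the $y_i$, the $h_i$ are independent of each other and of the counts. Hence
$$\mathbb EJ(\theta)=N\,\mathbb E\Big(\sum_im_\theta(y_i)\gamma_i\xi_i\Big)^2+KN\,\mathbb E\big[\gamma_1^2s_\theta^2(y_1)M_1\big]. \tag{2}$$
By Jensen's inequality, the first term is at most $KN\mathcal M(\theta)$, where
$$\mathcal M(\theta)=\int\gamma^2m_\theta^2\rho_\theta\,dy .$$

### C. A kernel

Let $k$ be the odd function whose derivative has Fourier transform $\omega^2e^{-\omega^2/2}/(1-e^{-\omega^2})$, that is,
$$k(z)=\frac1{2\pi}\int_0^\infty\frac{\omega\sin\omega z}{\sinh(\omega^2/2)}\,d\omega .$$
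Then $k'$ is a Schwartz function and $k$ is a smoothed step. It satisfies
$$k(z)-(\varphi_2*k)(z)=z\varphi(z), \tag{3}$$
since both sides are odd and their derivatives have the same Fourier transform.

For a standard Gaussian $\mathsf z$, consider the quadratic form
$$\mathcal E(g)=\int\mathrm{Var}\,g(b+\mathsf z)\,db=\frac12\iint(g(z)-g(z'))^2\varphi_2(z-z')\,dz\,dz' .$$
If $\mathcal E(g)<\infty$, then $g$ is within $O(1)$ of a constant in $L^2[n,n+2]$, uniformly in $n$. Its norm on these intervals thus grows at most linearly. On the other hand, $\int|k(z)-k(z')|\varphi_2(z-z')dz'$ decays faster than any power of $|z|$. Fubini's theorem and (3) therefore give $\mathcal E(g,k)=\int g(z)z\varphi(z)dz$ for the associated bilinear form. In particular,
$$\mathcal E(k)=\int k'\varphi=\frac1{2\pi}\int\frac{\omega^2\,d\omega}{e^{\omega^2}-1}=\frac{\zeta(3/2)}{4\sqrt\pi}=:c_*\approx0.368 .$$
The Cauchy–Schwarz inequality yields
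$$\Big(\int g(z)z\varphi(z)\,dz\Big)^2\le c_*\,\mathcal E(g). \tag{4}$$

Finally, define
$$k_{ij}=k(Z_j-a_i)-\mathrm Ek(Z_j-a_i),\qquad \Xi_i=\sum_jk_{ij}.$$
Each $\Xi_i$ is a function of $\mathcal Y$. Since $|k(b+z)-k(b)|\le C(1+|z|)^3(1+|b|)^{-2}$, fact B1 gives
$$(\mathrm Ek_{ij}^4)^{1/4}\le CH_{ij},\qquad H_{ij}=(1+|a_i-a_j|)^{-2}. \tag{5}$$

## IV. Estimation from Unlabeled Data

By (2), the central quantity is $M_1$, the information that the unlabeled data retain about the position of one row. It is studied first for fixed positions and then for random ones.

### A. Information about a single row

A symmetric function cannot respond very differently to two variables with similar laws.

**Proposition 1.** *Let $X_i\sim P_i$ be independent, with positive mass functions on a common finite set. Let $F$ be a symmetric function of them, and put $f_i(x)=\mathrm E[F\mid X_i=x]$. There are numbers $e_{ij}=e_{ji}\ge0$ such that*
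$$\sum_i\mathrm{Var}_{P_i}f_i+\sum_{i<j}e_{ij}\le\mathrm{Var}F,\qquad \mathrm{Var}_{P_i}(f_i-f_j)\le\chi^2(P_i\|P_j)\,e_{ij}.$$

*Proof.* Let $F_{ij}(x,x')=\mathrm E[F\mid X_i=x,X_j=x']$, which is symmetric in $(x,x')$. Put
$$R_{ij}(x,x')=F_{ij}(x,x')-f_i(x)-f_j(x')+\mathrm EF,\qquad e_{ij}=\mathrm ER_{ij}(X_i,X_j)^2 .$$
The first inequality is the orthogonality of the Hoeffding decomposition [13].

Averaging $R_{ij}(x,\cdot)$ under $P_j$ gives zero. By symmetry, averaging $F_{ij}(x,\cdot)$ under $P_i$ gives $f_j(x)$. Hence
$$f_j(x)-f_i(x)+\text{const}=\sum_{x'}R_{ij}(x,x')\big(P_i(x')-P_j(x')\big).$$
Apply the Cauchy–Schwarz inequality in $L^2(P_j)$, and average over $x\sim P_i$. ∎

**Proposition 2.** *Let the positions be deterministic.*

*(a) If $1\in A$ and $n$ indexes $j\in A$ satisfy $|a_j-a_1|\le1$, then $M_1^A\le C/n$.*

*(b) Suppose that $N\to\infty$, $\mu\to\infty$, and $\mu^{-1}\#\{j:a_j-a_1\in E\}\to|E|$ for every bounded interval $E$. Then $\limsup\mu M_1\le c_*$.*

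*Proof.* For (a), discard the indexes outside $A$. We may assume $M_1>0$. Apply Proposition 1 to $F=\xi_1/\sqrt{M_1}$, which has mean zero and variance one. Then $\sqrt{M_1}=P_1(f_1\ell_{a_1})$.

Fix $0<\epsilon\le1$, and let $n_\epsilon$ count the indexes with $|a_j-a_1|\le\epsilon$. One of them, say $r$, satisfies
$$P_rf_r^2+\tfrac12\sum_{j\ne r}e_{rj}\le1/n_\epsilon . \tag{6}$$
Proposition 1 and B2 give $\mathrm{Var}_{P_1}(f_1-f_r)\le C\epsilon^2/n_\epsilon$. By B1 and B2, the function $\ell_{a_1}1\{|\ell_{a_1}|\ge R\}P_1/P_r$ has norm at most $Ce^{-cR^2}$ in $L^2(P_r)$. Thus, for $R\ge0$,
$$\sqrt{M_1}\le P_1\big(f_r\ell_{a_1}1\{|\ell_{a_1}|<R\}\big)+\frac{C(\epsilon+e^{-cR^2})}{\sqrt{n_\epsilon}} . \tag{7}$$
Taking $R=0$ and $\epsilon=1$ proves (a).

For (b), note that $n_\epsilon\sim2\epsilon\mu$. For fixed $L$, Proposition 1 and (6) give
$$\sum_{|a_j-a_1|\le L}\mathrm{Var}_{P_j}(f_j-f_r)\le C_L/n_\epsilon\to0 .$$
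Since $\sum_j\mathrm{Var}_{P_j}f_j\le1$, the function $g=\sqrt\mu f_r$ satisfies
$$\mu^{-1}\sum_{|a_j-a_1|\le L}\mathrm{Var}_{P_j}g\le1+o(1). \tag{8}$$

Regard $g$ as a step function of $z=\ell_{a_1}(x)$. By (6) and B3, it is bounded in $L^2$ of every compact interval. Along a subsequence realizing $\limsup\mu M_1$, it converges weakly on compact intervals to some $g_\infty$.

The left side of (8) is the integral of $\frac12(g(z)-g(z'))^2$ against a kernel. By B3, this kernel converges locally uniformly to $\int_{-L}^L\varphi(z-b)\varphi(z'-b)db$. Use weak lower semicontinuity on a compact square, and then let the square and $L$ grow. This gives $\mathcal E(g_\infty)\le1$.

Now (7) implies
$$\limsup\sqrt{\mu M_1}\le\int_{-R}^Rg_\infty(z)z\varphi(z)dz+C\sqrt\epsilon+Ce^{-cR^2}/\sqrt\epsilon .$$
Let $R\to\infty$, apply (4), and let $\epsilon\to0$. ∎

By part (a), the rows in any unit interval of positions contribute at most $C$ to $\sum_iM_i$. In particular $\sum_iM_i\le C\sqrt N$, however large $K$ is.

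### B. Random positions

Let $b_0=0$, let $b_1,b_2,\dots$ be a Poisson process of intensity $\mu$ on $[-L,L]$, and let $\mathsf z_j$ be independent standard Gaussians. Let $\Psi_L(\mu)$ be the second moment of the conditional mean of $\mathsf z_0$, given the $b_j$ and the multiset $\{b_j+\mathsf z_j\}$. As in (1), $\Psi_L(\mu)$ is nonincreasing in $L$ and in $\mu$. Define
$$\Psi(\mu)=\lim_{L\to\infty}\Psi_L(\mu).$$
Part (a) below is in the spirit of the local limit in [9], but is proved directly.

**Proposition 3.** *Let the amplitude $t$ converge to $\theta$. Let $y$ be a point such that $\rho_t(y')\to\rho_\theta(y)>0$ whenever $y'\to y$. Condition on $y_1=y$, and put $\mu=\lambda\rho_\theta(y)/\gamma(y)$ and $A_L=\{j:|a_j-a_1|\le L\}$, with $L\ge1$.*

*(a) If $\mu\to\mu_0<\infty$, then $\mathbb EM_1^{A_L}\to\Psi_L(\mu_0)$ and $\mathbb EM_1\to\Psi(\mu_0)$.*

*(b) If $\mu\to\infty$, then $\mathbb EM_1^{A_L}=O(1/\mu)$ and $\mu\,\mathbb EM_1\to c_*$.*

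*(c) $\Psi$ is continuous and positive, $\Psi(0)=1$, $\Psi(\mu)<1$ for $\mu>0$, and $\mu\Psi(\mu)\to c_*$ as $\mu\to\infty$.*

*Proof.* The offsets $a_j-a_1$, $j\ne1$, are i.i.d. Their total intensity is at most $C\lambda$ everywhere and is $(1+o(1))\mu$ on compact sets.

(a) The offsets in $[-L,L]$ converge in law to a Poisson process. With $z_j=\ell_{a_1}(X_j)$ and the coefficients $b_j'=a_j-a_1+o(1)$ of B2,
$$\xi_1^{A_L}=\frac{\sum_\pi z_{\pi(1)}\exp\sum_jb_j'z_{\pi(j)}}{\sum_\pi\exp\sum_jb_j'z_{\pi(j)}},$$
where $\pi$ runs over the permutations of $A_L$. The Gaussian model has the same formula, and fourth moments are bounded. So B3 gives the first limit.

It remains to show that $\limsup\mathbb E(M_1^{A_L}-M_1)$ tends to zero as $L\to\infty$. Put $R=(\log L)^{2/3}$. On each side of $a_1$, within distance $L$, place $\lfloor L/(2R)\rfloor$ disjoint open intervals of length $2R$. In the limit each is empty with probability $e^{-2\mu_0R}$, independently of the others. With probability tending to one as $L\to\infty$, there is an empty interval on both sides.

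On this event, let $A\subset A_L$ consist of the indexes positioned between the midpoints of the nearest empty interval on each side. Say that a *crossing* occurs if some $Z_j$ is not strictly on the same side of both midpoints as $a_j$. A union bound over all candidate midpoints, with B1, bounds its probability by $CLe^{-cR^2}$.

Without a crossing, $\mathcal Y_A$ consists of the counts whose $Z$ values lie between the midpoints. Hence some function of $\mathcal Y$, bounded by $R$, equals $\xi_1^A$ clipped to $[-R,R]$ unless a crossing occurs. Since $\xi_1$ is the best approximation to $\xi_1^A$ by a function of $\mathcal Y$, (1) gives
$$\mathbb E\big[(M_1^A-M_1)1\{A\text{ exists}\}\big]\le CR^{-2}+CR^2\big(Le^{-cR^2}\big)^{1/2}.$$
This tends to zero as $L\to\infty$. Since $M_1^{A_L}\le M_1^A$, part (a) follows.

(b) Let $n$ be the size of $A_1$. Then $n-1$ is binomial with mean $(2+o(1))\mu$, so $\mathbb E(\mu/n)^2\le C$. By Proposition 2(a), $\mu M_1^{A_L}$ and $\mu M_1$ are bounded in $L^2$. The hypothesis of Proposition 2(b) holds in probability, so $\limsup\mu\,\mathbb EM_1\le c_*$.

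Conversely, $M_1\ge\mathrm{Cov}(\Xi_1,\ell_1)^2/\mathrm{Var}\,\Xi_1$. The covariance tends to $\int k(z)z\varphi(z)dz=c_*$. Moreover,
$$\mu^{-1}\mathrm{Var}\,\Xi_1=\mu^{-1}\sum_j\mathrm Ek_{1j}^2\to\mathcal E(k)=c_*\quad\text{in }L^2. \tag{9}$$
Indeed, the mean converges by B3, (5) and dominated convergence, and the variance is $O(1/\mu)$. This proves (b).

(c) Take any sequence $\mu_n$ converging in $[0,\infty]$. By (a), we can choose $K_n,N_n\ge n$ such that $|\mu-\mu_n|\le1/n$ and $|\mathbb EM_1-\Psi(\mu_n)|\le1/(n+n\mu_n)$. Applying (a) or (b) to this new sequence proves continuity and the limit at infinity. Positivity follows by monotonicity. Finally, $\mathsf z_0$ is determined by the data exactly when no other point is present. ∎

### C. The Fisher information

**Theorem 1.** *Under A1 and A2, for every fixed $\theta$, $J(\theta)/\mathcal J(\theta)\to1$ in $L^1$, where*
$$\mathcal J(\theta)=KN\int\gamma^2\Big[m_\theta^2+s_\theta^2\,\Psi\Big(\frac{K\rho_\theta}{\sqrt N\,\gamma}\Big)\Big]\rho_\theta\,dy . \tag{10}$$
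*If $\theta\ne0$ or $\mathbb Eh\ne0$, then $\mathcal J(\theta)\asymp KN$. If $\mathbb Eh=0$, then $\mathcal J(0)\asymp\min(KN,N^{3/2})$, and for $N=o(K^2)$,*
$$\mathcal J(0)\sim\kappa_1N^{3/2},\qquad\kappa_1=\frac{\zeta(3/2)}{4\sqrt\pi}\,s^2\int_{\mathcal I}\gamma^3\,dy . \tag{11}$$

*Proof.* The Fourier transform of $m_\theta\rho_\theta$ is $\hat\rho(\omega)\,\mathbb E[he^{\mathrm i\omega h\theta}]$. The second factor is $\mathbb Eh+\mathrm i\omega\theta\,\mathbb Eh^2+O(\omega^2)$. So $\mathcal M(\theta)>0$ unless $\theta=\mathbb Eh=0$. The claims about $\mathcal J$ now follow from Proposition 3(c) and bounded convergence.

The case $\theta=\mathbb Eh=0$, $\lambda\to\infty$ is Proposition 5(a) below, whose proof does not use this theorem. In the other cases it suffices to show that $\mathbb E|J-\mathcal J|=o(KN)$.

Cut $\mathcal K$ into $\lceil N^{1/4}\rceil$ equal intervals, and group the rows into blocks according to the interval containing $y_i$. Let $A(i)$ be the block of $i$, and let $n_b$ be the size of block $b$. Then
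$$\mathbb E\sum_bn_b^2/K^2\to0 . \tag{12}$$
A receiver that is given the multiset of each block has score $S^\circ=\sqrt N\sum_ih_i\gamma_i\xi_i^{A(i)}$. Identity (2) holds for $S^\circ$ as well, with $\xi_i^{A(i)}$ and $M_1^{A(1)}$.

Approximate $\gamma m_\theta$ in $L^2(\rho_\theta)$ by continuous functions $v$, and use the statistics $\sum_iV_v(X_i)$. By B4, $\sum_im_\theta(y_i)\gamma_i\ell_i$ is within $o(\sqrt K)$ in $L^2$ of a function of $\mathcal Y$ and the design. So for both scores the first term of (2) is $KN(\mathcal M(\theta)+o(1))$.

For fixed $L$, we have $A_L\subset A(1)$ with probability tending to one, and then $M_1\le M_1^{A(1)}\le M_1^{A_L}$. The density $\rho_\theta$ has bounded variation, so Proposition 3 applies at $\rho_\theta$-almost every $y$. By bounded convergence, both scores have second moment $\mathcal J(\theta)+o(KN)$. Since $S_\theta=\mathrm E[S^\circ\mid\mathcal Y]$,
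$$\mathbb E(S^\circ-S_\theta)^2=o(KN). \tag{13}$$

It remains to prove concentration over designs. Write $\mathrm{Var}\,S^\circ=\sum_bJ_b$, where $J_b\le CNn_b$ depends only on the design points in block $b$.

Let $f$ and $g$ be functions of one design point that vanish outside two different blocks, each of probability at most $p=O(N^{-1/4})$. Then $fg=0$, $(\mathbb Ef)^2\le p\,\mathbb Ef^2$ and $(\mathbb Eg)^2\le p\,\mathbb Eg^2$. So their correlation is at most $p/(1-p)$ in absolute value. For i.i.d. pairs, the maximal correlation between the two sequences equals that of one pair [14]. Hence distinct $J_b$ have correlation $O(N^{-1/4})$.

The variance of $\sum_bJ_b$ over designs is thus at most $C\sum_b\mathbb EJ_b^2$. By (12), this is $o(K^2N^2)$. ∎

The labeled information is asymptotic to (10) with $\Psi$ replaced by $1$. Consequently, whenever $\int s_\theta^2\rho_\theta>0$, the ratio $J/I$ tends to one if and only if $N/K^2\to\infty$.

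### D. An efficient estimator

The next proposition is an instance of the preservation of local asymptotic normality under information loss [15]. We give a direct proof. Put $\delta=(KN)^{-1/2}$.

**Proposition 4.** *Fix $|\theta_0|<\Delta$. Put $W=\delta S_{\theta_0}$, and suppose that $\delta^2\mathcal J(\theta_0)\to\sigma^2>0$. Under $\theta_0$, $W$ converges in law to $\mathcal N(0,\sigma^2)$ given the design. For every bounded deterministic sequence $t$,*
$$\log\Lambda(\theta_0+t\delta,\theta_0)=tW-\tfrac12t^2\sigma^2+o_P(1).$$

*Proof.* Form the blocks of the preceding proof at $\theta_0$, and keep them fixed. By B2, the likelihood ratio of row $i$ is $1+th_i\gamma_i\ell_i/\sqrt K$ plus a centered term of size $O(1/K)$ in $L^2$.

Multiply these ratios within block $b$, and condition on its multiset. The likelihood ratio of the block is then $1+tD_b+r_b$, where $\sum_bD_b=\delta S^\circ$ and
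$$\mathrm ED_b=\mathrm Er_b=0,\qquad\mathrm ED_b^4+\mathrm Er_b^2\le Cn_b^2/K^2 .$$
The blocks are independent given the design. By (12) and Theorem 1, the quantities $\sum r_b$, $\sum r_b^2$ and $\max|D_b|$ tend to zero, and $\sum D_b^2\to\sigma^2$, all in probability. Lyapunov's theorem and (13) give the limit law of $W$.

Taylor's formula now shows that the product $\Lambda^\circ$ of the block ratios equals $\exp(tW-t^2\sigma^2/2+o_P(1))$. Both $\Lambda^\circ$ and $e^{tW}$ are bounded in $L^2$, by Jensen's inequality and the corresponding labeled bounds. Hence
$$\Lambda^\circ-\exp(tW-t^2\sigma^2/2)\to0\quad\text{in }L^1 .$$
Conditioning on $\mathcal Y$ and the design completes the proof. ∎

**Theorem 2.** *Assume A1 and A2. There is an estimator $\hat\theta$, computable in randomized time polynomial in $K$ and $N$ given evaluations of $G$, with the following property. For every $|\theta_0|<\Delta$ such that $\theta_0\ne0$ or $\mathbb Eh\ne0$,*
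$$\sqrt{\mathcal J(\theta_0)}\,(\hat\theta-\theta_0)\to\mathcal N(0,1)$$
*in law given the design. No regular estimator has smaller asymptotic variance.*

*Proof.* We first construct a preliminary estimate $\tilde\theta=\theta_0+O_P(\delta)$. The use of a second-moment equation follows the initialization in [1].

For $r=1,2$, choose $U_r\in C^2[0,1]$ with $U_r(G(y))=y^r$ on $\mathcal K$. Put $T_r=K^{-1}\sum_iU_r(X_i/N)$. Its mean has the form
$$\bar T_r(\theta)=\mathrm E_\theta T_r=K^{-1}\sum_i\psi_r(h_i\theta-\tau_i).$$
Bernstein polynomials converge together with their derivatives, so $\psi_r(y)\to y^r$ in $C^2(\mathcal K)$. Also $\mathrm{Var}_\theta T_r\le C\delta^2$, and $\bar T_1'\to\mathbb Eh$ uniformly in probability. If $\mathbb Eh\ne0$, take for $\tilde\theta$ the root of $\bar T_1=T_1$.

Suppose that $\mathbb Eh=0$ and $\theta_0\ne0$. Then $\bar T_2\to s^2\theta^2+\mathbb E\tau^2$ in $C^2$, in probability. With probability tending to one, the equation $\bar T_2=T_2$ has exactly two roots,
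$$\theta^+=\theta_0+O_P(\delta),\qquad\theta^-=\theta^*+O_P(K^{-1/2}).$$
Here $\theta^*\to-\theta_0$ is the deterministic second solution of $\mathbb E\bar T_2(\theta^*)=\mathbb E\bar T_2(\theta_0)$. Select the root with the smaller value of $|\bar T_1-T_1|$.

At $\theta^+$ this value is $o_P(K^{-1/2})$. At $\theta^-$, since $\bar T_1'\to0$,
$$\sqrt K\big(\bar T_1(\theta^-)-T_1\big)=\sqrt K\big(\bar T_1(\theta^*)-\bar T_1(\theta_0)\big)+o_P(1).$$
The first term on the right is a normalized i.i.d. sum over the design. After centering, it converges to $\mathcal N(0,4\theta_0^2s^2)$. Whatever its mean, it lies in $[-\epsilon,\epsilon]$ with probability at most $C\epsilon+o(1)$. So $\theta^+$ is selected with probability tending to one.

Next apply Le Cam's one-step construction. Round $\tilde\theta$ to the grid $\delta\mathbb Z$. Let $l_0$ and $l_\pm$ be the log-likelihoods at $\tilde\theta$ and $\tilde\theta\pm\delta$, and set
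$$\hat\theta=\tilde\theta+\frac\delta2\cdot\frac{l_+-l_-}{2l_0-l_+-l_-}.$$
With probability arbitrarily close to one, $\tilde\theta$ is among a bounded number of deterministic grid points. Proposition 4 therefore gives $\hat\theta=\theta_0+\delta W/\sigma^2+o_P(\delta)$. This proves the limit law. Optimality follows from Proposition 4 and the convolution theorem [16, Ch. 8].

The likelihood is proportional to the permanent of the nonnegative matrix $[P_i(X_j)]$. The algorithm of [17] approximates such a permanent within a factor $1\pm1/K$, with failure probability at most $1/K$, in polynomial time. This changes $l_0$ and $l_\pm$ by $o_P(1)$ only. ∎

If $h$ is symmetric, as for a sinusoid, then $\theta$ and $-\theta$ give the same design-averaged distribution of the data. Theorem 2 shows that the realized design nevertheless reveals the sign.

## V. Detection from Unlabeled Data

We now test $\mathcal H_0$, zero amplitude, against amplitude $\theta$. If $\mathbb Eh\ne0$, Proposition 4 describes the optimal test at the usual scale $\theta\asymp(KN)^{-1/2}$. In this section $\mathbb Eh=0$, and $y_i=-\tau_i$, $a_i$ and $\Xi_i$ are taken under $\mathcal H_0$.

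### A. The likelihood ratio when $N\ll K^2$

Let $v_1$ be continuous with compact support in the interior of $\mathcal I$, and let $v_2$ be continuous on $\mathcal K$. Define the unlabeled statistics
$$W_1=\frac1{\sqrt{K\lambda}}\sum_ih_iv_1(y_i)\,\Xi_i,\qquad W_2=\frac1{\sqrt K}\sum_j\big(V_{v_2}(X_j)-\mathrm E_0V_{v_2}(X_j)\big).$$
The first correlates $h_i$ with a smoothed count of the excess observations above position $a_i$. The second responds to the spreading of the empirical distribution.

The ideal weights are $v_1=\gamma^2/\rho$ and, under A3, $v_2=-s^2\gamma\rho'/\rho$. They may be unbounded. We therefore let $v_1$ increase to the first, and $v_2$ converge in $L^2(\rho)$ to the second, sufficiently slowly along the sequence. Put
$$\kappa_2=s^4\int_{\mathcal I}\gamma^2\frac{\rho'^2}{\rho}\,dy,\qquad\mathbf W=(W_1,W_2)^{\mathrm T},\qquad\Sigma=\mathrm{diag}(\kappa_1,\kappa_2).$$

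**Proposition 5.** *Let $\mathbb Eh=0$ and $\lambda\to\infty$.*

*(a) $J(0)/N^{3/2}\to\kappa_1$ in $L^1$.*

*(b) Assume A3, and let $N^{3/4}\theta\to\alpha$ and $\sqrt{KN}\,\theta^2\to\beta$, both finite. Under $\mathcal H_0$, $\mathbf W\to\mathcal N(0,\Sigma)$ in law given the design, and*
$$\log\Lambda(\theta,0)=\alpha W_1+\frac\beta2W_2-\frac12\Big(\kappa_1\alpha^2+\frac{\kappa_2\beta^2}4\Big)+o_P(1).$$

*(c) Without A3, if $K=o(N^{5/4})$ and $N^{3/4}\theta\to\alpha$, the same holds with $W_2$ and the terms in $\beta$ deleted.*

*Proof.* Let $t=u\theta$ with $u\in[0,1]$, and take $t=0$ for part (a). All estimates are uniform in $u$. We bound the information from above, show that $\mathbf W$ attains the bound, and then integrate the score.

*Step 1: upper bound on the information.* Let $\mathcal I'$ be a compact interval in the interior of $\mathcal I$. The rows with $h_it-\tau_i\in\mathcal I'$ contribute
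$$N^{3/2}\int_{\mathcal I'}\gamma^3s_t^2\,\frac{\lambda\rho_t}\gamma\,\mathbb E_t[M_1\mid h_1t-\tau_1=y]\,dy$$
to the second term of (2). On $\mathcal I'$ we have $\rho_t\to\rho$ and $s_t^2\to s^2$ uniformly. The integrand is bounded by Proposition 2(a), and tends to $c_*s^2\gamma^3$ by Proposition 3(b).

The other rows lie in two intervals of total length $|\mathcal I\setminus\mathcal I'|+o(1)$. By the remark after Proposition 2, they contribute at most $CN^{3/2}(|\mathcal I\setminus\mathcal I'|+o(1))$. Hence
$$\mathbb EJ(t)\le(\kappa_1+o(1))N^{3/2}+KN\mathcal M(t). \tag{14}$$

Write $\nu_t=m_t\rho_t=\mathbb E[h(\rho(\cdot-ht)-\rho)]$. Since $m_t$ is bounded and $\rho$ has bounded variation, $\mathcal M(t)\le C\|\nu_t\|_1\le C|t|$. In case (c) this gives
$$\theta^2KN\mathcal M(t)=O(KN^{-5/4})\to0 .$$

Under A3, $\nu_t/t\to-s^2\rho'$ in $L^2$. This determines the part of $\mathcal M(t)/t^2$ that comes from $\mathcal I'$. For the rest, let $h'$ be an independent copy of $h$, and put $r_h=\sqrt{\rho(\cdot-ht)}$. Then $\nu_t=\frac12\mathbb E[(h-h')(r_h^2-r_{h'}^2)]$, so by the Cauchy–Schwarz inequality
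$$\frac{\nu_t^2}{t^2\rho_t}\le\frac{\mathbb E[(h-h')^2(r_h-r_{h'})^2]}{t^2}.$$
The right side converges in $L^1(dy)$ to $\mathbb E(h-h')^4\,((\sqrt\rho)')^2$. Its integral outside $\mathcal I'$ is thus small when $\mathcal I'$ is close to $\mathcal I$. We conclude that
$$\mathcal M(t)=(\kappa_2+o(1))t^2 . \tag{15}$$

*Step 2: covariance of $\mathbf W$.* Keep $v_1,v_2$ fixed for now. Let $\Omega_j=\sum_iH_{ij}$. Given $y_j$, this is a sum of independent terms in $[0,1]$ with total mean $O(\lambda)$, so $\mathbb E\Omega_j^3\le C\lambda^3$. Under $\mathcal H_0$, the $h_i$ are centered and independent of the thresholds and counts.

We have $\mathrm{Var}_0W_1=(K\lambda)^{-1}\mathbf h^{\mathrm T}\Gamma\mathbf h$, where $\Gamma$ depends only on the thresholds. By (5), $|\Gamma_{ii'}|\le C(H^2)_{ii'}$, where $H^2$ is the matrix square. Given the thresholds, the variance of $\mathbf h^{\mathrm T}\Gamma\mathbf h$ is at most
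$$C\,\mathrm{tr}H^4\le C\sum_{i,j}\Omega_iH_{ij}\Omega_j\le C\sum_i\Omega_i^3 .$$
This has expectation $O(K\lambda^3)=o(K^2\lambda^2)$. The conditional mean of $\mathrm{Var}_0W_1$ is $s^2(K\lambda)^{-1}\sum_iv_1(y_i)^2\mathrm{Var}_0\Xi_i$, to which (9) applies. Using B4 for $W_2$, we obtain in $L^1$
$$\mathrm{Var}_0W_1\to c_*s^2\int\frac{v_1^2\rho^2}\gamma,\qquad\mathrm{Var}_0W_2\to\int v_2^2\rho . \tag{16}$$
The covariance $\mathrm{Cov}_0(W_1,W_2)$ is linear in $\mathbf h$. Its second moment is at most $CK^{-2}\lambda^{-1}\sum_i\mathbb E\Omega_i^2=O(N^{-1/2})$.

Given the design, $\mathbf W=\sum_j\mathbf g_j(X_j)$ is a sum of independent terms, centered under $\mathcal H_0$. Averaging first over the $h_i$, and then using (5) and B4, gives
$$\mathbb E_0|\mathbf g_j|^4\le C(K\lambda)^{-2}\,\mathbb E\Omega_j^2+CK^{-2}\le CK^{-2}. \tag{17}$$
So Lyapunov's theorem applies under $\mathcal H_0$.

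At amplitude $t$, each position moves by $O(\sqrt N|\theta|)=O(N^{-1/4})$. By B2, the covariance of $\mathbf g_j$ changes by at most $CN^{-1/4}(\mathrm E_0|\mathbf g_j|^4)^{1/2}$. By (17), $\mathrm{Cov}_t\mathbf W$ has the same $L^1$ limit as $\mathrm{Cov}_0\mathbf W$.

*Step 3: correlation with the score.* Since $\mathbf W$ is a function of $\mathcal Y$, its covariance with $S_t$ equals its covariance with the labeled score. For $W_1$ this is a double sum over $i$ and $j$. A term with $i\ne j$ is $h_i$ times a function of $(\tau_i,\tau_j,h_j)$, and has mean zero. By B3, the diagonal terms give
$$\mathbb E\,\mathrm{Cov}_t(S_t,W_1)=N^{3/4}\Big(c_*s^2\int v_1\gamma\rho+o(1)\Big). \tag{18}$$
For $W_2$, fact B4 gives, with a uniform $o(1)$ inside the first integral,
$$\mathbb E\,\mathrm{Cov}_t(S_t,W_2)=\sqrt{KN}\int\gamma\,(v_2+o(1))\,\nu_t=\sqrt{KN}\,t\Big(-s^2\int\gamma v_2\rho'+o(1)\Big). \tag{19}$$

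Now let the weights approach their ideal values so slowly that all the errors above, and the Lyapunov sums, still vanish. The constants in (16), (18) and (19) become $\kappa_1$ for $W_1$ and $\kappa_2$ for $W_2$.

At $t=0$ we have $\mathcal M(0)=0$, so
$$\mathbb E_0(N^{-3/4}S_0-W_1)^2\le\kappa_1-2\kappa_1+\kappa_1+o(1).$$
Together with (16), this proves (a).

For (b), put $\mathbf c(u)=(\alpha u,\beta u^2/2)^{\mathrm T}$, with derivative $\dot{\mathbf c}$. For (c), keep only the first coordinate. By Step 1, $\theta^2\,\mathbb EJ(t)\le\dot{\mathbf c}^{\mathrm T}\Sigma\dot{\mathbf c}+o(1)$. By (18) and (19), $\mathbb E\,\mathrm{Cov}_t(\theta S_t,\mathbf W)=\Sigma\dot{\mathbf c}+o(1)$. Expanding the variance yields
$$\mathbb E\,\mathrm{Var}_t\big(\theta S_t-\dot{\mathbf c}^{\mathrm T}\mathbf W\big)\to0 . \tag{20}$$

*Step 4: integration.* By (20) and Step 2,
$$\partial_u\mathrm E_{u\theta}\mathbf W=\mathrm{Cov}_t(\theta S_t,\mathbf W)=\Sigma\dot{\mathbf c}(u)+o(1)\quad\text{in }L^1 .$$
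Hence $\mathrm E_{u\theta}\mathbf W=\Sigma\mathbf c(u)+o(1)$ in $L^1$. With (20), this shows that the remainder
$$R_u=\theta S_{u\theta}-\dot{\mathbf c}^{\mathrm T}(\mathbf W-\Sigma\mathbf c)$$
satisfies $\mathbb E_{u\theta}|R_u|\to0$.

Define
$$Q_u=\Lambda(u\theta,0)\exp\big(-\mathbf c^{\mathrm T}\mathbf W+\tfrac12\mathbf c^{\mathrm T}\Sigma\mathbf c\big).$$
Then $Q_0=1$ and $\partial_uQ_u=R_uQ_u$. For every fixed $L$, a change of measure gives
$$\mathbb E_0\big[|Q_1-1|\,1\{|\mathbf W|\le L\}\big]\le C_L\int_0^1\mathbb E_{u\theta}|R_u|\,du\to0 .$$
Since $\mathbf W$ is tight, $Q_1\to1$ in probability. This proves (b) and (c). ∎

### B. The optimal operating characteristic

Fix a false alarm probability $P_{FA}\in(0,1)$, and let $\theta\in[-\Delta,\Delta]$ vary with $K$ and $N$. Given the design, let $P_D$ be the detection probability of the most powerful unlabeled test of $0$ against $\theta$.

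**Theorem 3.** *Assume A1, A2 and $\mathbb Eh=0$.*

*(a) Under A3, for arbitrary $K,N\to\infty$ and any sequence $\theta$,*
$$P_D-\Phi\big(\Phi^{-1}(P_{FA})+d\big)\to0$$
*in probability, where $d\ge0$ is given by*
$$d^2=KN\theta^2s^2\int\gamma^2\,\Psi\Big(\frac{K\rho}{\sqrt N\,\gamma}\Big)\rho\,dy+\frac{\kappa_2}4KN\theta^4 . \tag{21}$$

*(b) Without A3, the same holds with the last term of (21) deleted, provided that $K=o(N^{5/4})$ and $d$ is bounded.*

*(c) If $N=o(K^2)$ and $d$ is bounded, this performance is attained by thresholding $N^{3/4}\theta W_1+\frac12\sqrt{KN}\,\theta^2W_2$ in case (a), and $\theta W_1$ in case (b).*

*Proof.* The first term of (21) is $\theta^2\mathcal J(0)$. By passing to subsequences, we may assume that $d\to d_0\in[0,\infty]$.

Let $d_0<\infty$. If $\lambda$ is bounded, then $\mathcal J(0)\asymp KN$. So $\theta=O(\delta)$, the quartic term vanishes, and Proposition 4 applies. If $\lambda\to\infty$, then (11) shows that Proposition 5 applies along a further subsequence.

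In both cases, given the design, the log-likelihood ratio converges to $\mathcal N(-d_0^2/2,d_0^2)$ under $\mathcal H_0$. By Le Cam's first and third lemmas [16, Ch. 6], it converges to $\mathcal N(d_0^2/2,d_0^2)$ under the alternative. The Neyman–Pearson lemma gives the limit of $P_D$. The expansion in Proposition 5 gives (c).

It remains to show, under A3, that $P_D\to1$ when $d\to\infty$. By Theorem 1, $d^2$ has the order of
$$D(N)=\theta^2\min(KN,N^{3/2})+KN\theta^4 .$$

Suppose first that $K\theta^4\to0$. Fix $L$, and let $N'<N$ be the largest integer with $D(N')\le L$. Then $N'\to\infty$ and $D(N')\ge L/3$. The fusion center may discard all but $N'$ quantizers. By the case already proved, $P_D\ge\Phi(\Phi^{-1}(P_{FA})+c\sqrt L)-o_P(1)$. Since $L$ is arbitrary, $P_D\to1$.

Suppose finally that $K\theta^4$ is bounded away from zero. Use the statistic $T_2$ from the proof of Theorem 2. For large $N$ we have $\psi_2''\ge1$, so
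$$\bar T_2(\theta)-\bar T_2(0)\ge\frac\theta K\sum_ih_i\psi_2'(-\tau_i)+\frac{\theta^2}{2K}\sum_ih_i^2=\Big(\frac{s^2}2+o_P(1)\Big)\theta^2 .$$
The standard deviation of $T_2$ is $O(\delta)=o(\theta^2)$ under both hypotheses. Chebyshev's inequality gives $P_D\to1$. ∎

### C. The three phases

Under the assumptions of Theorem 3(a), and for $d$ of order one, formula (21) simplifies as follows.

| Number of quantizers | Leading term of $d^2$ | Order of the smallest detectable amplitude |
|---|---|---|
| $1\ll N\ll\sqrt K$ | $\kappa_2KN\theta^4/4$ | $(KN)^{-1/4}$ |
| $\sqrt K\ll N\ll K^2$ | $\kappa_1N^{3/2}\theta^2$ | $N^{-3/4}$ |
| $N\gg K^2$ | $I(0)\,\theta^2$ | $(KN)^{-1/2}$ |

In the first phase, the optimal detector sees only the spreading of the empirical distribution. In the third, labels are asymptotically unnecessary. In the second, the statistic $W_1$ is optimal and needs only the sign of $\theta$. Its performance depends neither on $K$ nor on the shape of the threshold density within its support.

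As an example, take logistic noise and an error-free channel, so that $G(y)=1/(1+e^{-y})$. Then $\int_{\mathbb R}\gamma^3=\int_0^1\sqrt{p(1-p)}\,dp=\pi/8$. As the threshold range widens, $\kappa_1$ increases to
$$\frac{\sqrt\pi\,\zeta(3/2)}{32}\,s^2\approx0.145\,s^2 .$$

The ceiling $N^{3/2}$ is not caused by the randomness of the thresholds. For any thresholds in a fixed bounded set that are chosen independently of the zero-mean signal, Proposition 2(a) gives
$$\mathbb EJ(0)=Ns^2\,\mathbb E\sum_i\gamma_i^2M_i\le CN^{3/2}.$$

## VI. Conclusion

For i.i.d. signal samples and independent random thresholds satisfying A1 and A2, the Fisher information of unlabeled binary samples has been determined at every relative growth rate of $K$ and $N$. It is attained in randomized polynomial time unless both the amplitude and the signal mean vanish. For a zero-mean signal under A3, the optimal detector has three phases, with transitions at $N\asymp\sqrt K$ and $N\asymp K^2$. Between them, the information is $\kappa_1N^{3/2}$ regardless of the signal length.

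Several questions remain. We have no closed form for $\Psi$ at finite intensity. The operating characteristic for uniform thresholds is established only for $K=o(N^{5/4})$. The GLRT of [1] has not been analyzed here, and Theorem 3 supplies the benchmark against which its loss can be measured.

## References

[1] G. Wang, J. Zhu, R. S. Blum, P. Willett, S. Marano, V. Matta, and P. Braca, "Signal amplitude estimation and detection from unlabeled binary quantized samples," arXiv:1706.01174, 2017.

[2] S. Marano and P. Willett, "Algorithms and fundamental limits for unlabeled detection using types," arXiv:1810.07563, 2018.

[3] W.-N. Chen and I-H. Wang, "Anonymous heterogeneous distributed detection: Optimal decision rules, error exponents, and the price of anonymity," arXiv:1805.03554, 2018.

[4] J. Houssineau, A. Jasra, and S. S. Singh, "On the loss of Fisher information in some multi-object tracking observation models," arXiv:1803.09496, 2018.

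[5] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," *Ann. Statist.*, vol. 54, pp. 1594–1621, 2026.

[6] Y. Liang and Y. Han, "Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions," arXiv:2509.12584, 2025.

[7] D. Kunisky and J. Niles-Weed, "Strong recovery of geometric planted matchings," in *Proc. ACM-SIAM SODA*, 2022, pp. 834–876.

[8] L. Lufkin, Y. Wu, and J. Xu, "Sharp information-theoretic thresholds for shuffled linear regression," arXiv:2402.09693, 2024.

[9] Z. Fan, T. L. H. Wee, and K. Y. Yang, "Bayesian inference of planted matchings: Local posterior approximation and infinite-volume limit," arXiv:2603.08542, 2026.

[10] Z. Bai and T. Hsing, "The broken sample problem," *Probab. Theory Related Fields*, vol. 131, 2005.

[11] S. Gong, Y. Wu, and J. Xu, "The broken-sample problem revisited II: Detecting hidden linear dependencies," arXiv:2611.29186, 2026.

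[12] E. Li, W. Cheng, and J. Wong, "Learning near-identity transport from unlabelled particle snapshots," arXiv:2612.34155, 2026.

[13] B. Efron and C. Stein, "The jackknife estimate of variance," *Ann. Statist.*, vol. 9, 1981.

[14] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, 1975.

[15] L. Le Cam and G. L. Yang, "On the preservation of local asymptotic normality under information loss," *Ann. Statist.*, vol. 16, 1988.

[16] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.

[17] M. Jerrum, A. Sinclair, and E. Vigoda, "A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries," *J. ACM*, vol. 51, 2004.
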